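\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title[Independence thresholds for the maximum box count]{Independence thresholds for the clustering and oscillations of the maximum box count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\lfloor\lambda n\rfloor$ balls be placed uniformly in $n$ boxes, with $\lambda>0$ fixed. For independent balls, the largest box count is $m_n$ or $m_n+1$ with high probability, where $m_n\sim\ln n/\ln\ln n$, and the probabilities of the two values oscillate. This paper determines how far independence can be relaxed to $d$-wise independence, $d\geq2$. The clustering on two values holds for all $d$-wise independent allocations if and only if $d-2m_n\to+\infty$. If $d-2m_n\to-\infty$, the maximum is at least $\lfloor d/2\rfloor$ with high probability, and it can be concentrated on any single value $M_n\leq m_n$ with $M_n-d/2\to\infty$. In particular, the oscillations can be removed. Along subsequences on which both values have positive limiting probability for independent balls, these probabilities are guaranteed if and only if $d/m_n\to\infty$. Along the same subsequences, when $d/m_n$ tends to a non-integer larger than $2$, all possible limit laws for the number of boxes with $m_n+1$ balls are identified. The examples are exactly $d$-wise independent, and are built by exchanging collections of box counts with equal power sums.
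\end{abstract}

\maketitle

\section{Introduction}

\subsection{Clustering and oscillations}
Maxima of discrete random variables often have no limit law. Anderson \cite{Anderson} showed that for rapidly decaying tails, such as the Poisson one, they cluster on two consecutive integers. The same is true of the largest count in a multinomial allocation; see \cite{KSC}, and \cite{Janson} for more general models. Ottolini \cite{Ottolini} describes how the probabilities of the two values and the number of ties oscillate, and transfers these results from independent Poisson variables to box counts.

To fix notation, let $\lambda>0$ and let $k=\lfloor\lambda n\rfloor$ balls be placed in $n$ boxes. The box counts are $Y_1,\dots,Y_n$, their maximum is $Y_{(n)}$, and $N_y$ is the number of boxes with exactly $y$ balls. Put
\[
\pi_y=e^{-\lambda}\frac{\lambda^y}{y!},\qquad \mu_y=n\pi_y .
\]
Throughout, $m=m_n$ is a sequence of integers such that
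\begin{equation}\label{defm}
\mu_m\to\infty,\qquad \mu_{m+2}\to0 .
\end{equation}
The sequence in \cite{Ottolini} has this property, as does the largest $y$ with $\mu_y\geq\sqrt y$. Stirling's formula gives $m\sim\ln n/\ln\ln n$. Let $\theta_n=\mu_{m+1}$ and $p_n=e^{-\theta_n}$, which agrees with the $p_n$ of \cite{Ottolini} up to $o(1)$. For independent uniform balls,
\begin{equation}\label{law}
\PP(Y_{(n)}=m)=p_n+o(1),\qquad \PP(Y_{(n)}=m+1)=1-p_n+o(1).
\end{equation}
Every $\theta\in(0,\infty)$ is a limit point of $\theta_n$. Along a subsequence with $\theta_n\to\theta$, the number $N_{m+1}$ of boxes tied at the upper value is asymptotically Poisson with mean $\theta$.

\subsection{Allocations with limited independence}
The question studied here is how much independence among the balls these conclusions require. An allocation is \emph{$d$-independent} if the positions of any $d$ balls are independent and uniform. A \emph{$d$-independent scheme} is a sequence of such allocations indexed by $n$, where $d=d_n$ and $2\leq d\leq k$. In all statements, $n$ may tend to infinity along any subsequence.

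This is the usual model in the theory of hashing, where the concern is that the maximum may be too large. For $\lambda=1$, independence of order $\ln n/\ln\ln n$ keeps the maximum within $O(\ln n/\ln\ln n)$; see \cite{SSS}. Knudsen and St\"ockel \cite{KS}, extending the case $d=2$ in \cite{ADMPT}, construct $d$-independent allocations whose maximum is $\Omega(n^{1/d})$ with probability bounded below, provided $d<n^{1/d}$. These results concern orders of magnitude.

The closest results on finer properties are for other models. Alon and Nussboim \cite{AN} observe that the two-point concentration of the independence number of a dense random graph on $n$ vertices survives when the edges are $\Theta(\ln^2n)$-wise independent, and show that it can fail at order $\ln n/\ln\ln n$. Benjamini, Gurel-Gurevich and Peled \cite[Theorems 11 and 12]{BGP} consider the tribes function with tribes of size $w$. Its sharp threshold survives $2w$-wise independence, but not $cw$-wise independence for some $c>0$, and its limiting probability at the threshold survives when the order of independence is much larger than $w$. The moment arguments below are of the same kind as theirs. The main contribution of this paper is a set of matching examples. As far as I know, the thresholds they establish were not known even to leading order.

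The first result locates the threshold for clustering within a bounded window.

\begin{theorem}\label{cluster}\leavevmode
\begin{itemize}
\item[(i)] If $d-2m\to+\infty$, every $d$-independent scheme satisfies
\[
\PP(Y_{(n)}\in\{m,m+1\})\to1.
\]
\item[(ii)] If $d-2m$ is bounded above, there is a $d$-independent scheme such that
\[
\liminf_{n\to\infty}\PP(Y_{(n)}=m-K)>0\qquad\text{for every integer }K\geq1 .
\]
\end{itemize}
\end{theorem}

Passing to subsequences, the hypothesis of (i) is necessary even for clustering on a bounded number of values. No intermediate amount of independence guarantees three or four values without guaranteeing two.

Below the window, the maximum can be pushed down to about $d/2$ and no further, and it can be made deterministic.

\begin{theorem}\label{below}
Suppose $d-2m\to-\infty$.
\begin{itemize}
\item[(i)] Every $d$-independent scheme satisfies $\PP(Y_{(n)}\geq\lfloor d/2\rfloor)\to1$.
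\item[(ii)] If $M=M_n\leq m$ are integers with $M-d/2\to\infty$, some $d$-independent scheme satisfies $\PP(Y_{(n)}=M)\to1$.
\item[(iii)] If $\lambda<1$ and $d\to\infty$, the largest value of $\PP(Y_{(n)}=\lfloor d/2\rfloor)$ over all $d$-independent allocations converges to $e^{-\lambda}$.
\end{itemize}
If instead $d-2m$ is bounded below and $\theta_n\to\theta\in(0,1)$, then for every $d$-independent scheme $\PP(Y_{(n)}=m+1)$ is eventually bounded away from $0$ and $1$.
\end{theorem}

\begin{remark}
The choice $M=m$ in (ii) gives $Y_{(n)}-m_n\to0$ in probability, so the oscillations disappear. The last statement shows that the hypothesis $d-2m\to-\infty$ cannot be weakened for this purpose. At the other extreme, for fixed $d$ the maximum may grow arbitrarily slowly.
\end{remark}

Above the window the two values are forced, but their probabilities need not be. Write $(t)_s=t(t-1)\cdots(t-s+1)$ and
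\[
\tau_s(x)=\sum_{i=0}^s\frac{(-x)^i}{i!}.
\]

\begin{theorem}\label{ties}
Let $\theta_n\to\theta\in(0,\infty)$ and let $r\geq2$ be an integer. Suppose that $d-rm\to+\infty$ and $\limsup d/m<r+1$. A probability distribution $\nu$ on $\{0,1,\dots\}$ is the limit law of $N_{m+1}$ for some $d$-independent scheme if and only if
\begin{equation}\label{momentset}
\sum_t(t)_s\,\nu(t)=\theta^s\quad(1\leq s<r),\qquad \sum_t(t)_r\,\nu(t)\leq\theta^r .
\end{equation}
For such a scheme, $\PP(Y_{(n)}=m)\to\nu(0)$. If $\theta\leq1$, the possible limits of $\PP(Y_{(n)}=m)$ form the closed interval with endpoints $\tau_{r-1}(\theta)$ and $\tau_r(\theta)$.
\end{theorem}

\begin{theorem}\label{full}
If $d/m\to\infty$, every $d$-independent scheme satisfies \eqref{law}. If $d/m$ is bounded and $\theta_n\to\theta\in(0,\infty)$, some $d$-independent scheme does not.
\end{theorem}

All the examples come from one device. Four boxes with counts $3,1,1,1$ can be exchanged for four boxes with counts $2,2,2,0$ without changing $\sum Y_i$ or $\sum Y_i^2$. Exchanges that preserve the first $j$ power sums are the solutions of the Prouhet--Tarry--Escott problem \cite{BI}. After a random relabeling of balls and boxes, $d$-independence amounts to prescribing the expectations of certain polynomials. Along such exchanges, these polynomials have degree at most $d/(j+1)$.

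When this degree is at most one, any random exchange with mean zero is allowed, which leads to Theorem \ref{below}. This is a higher-order version of mixing allocations with too few and too many collisions, an idea used in \cite{PT} and \cite{KS}. Theorem \ref{cluster}(ii) is harder, because a quadratic term has to be canceled exactly. The cancellation uses the rare configurations in which some box holds more than $m+1$ balls.

\section{Moments and typical profiles}

Implicit constants may depend on $\lambda$ and on parameters declared to be fixed, and $n$ is always assumed large. Since $\mu_{y-1}/\mu_y=y/\lambda$, condition \eqref{defm} gives
\begin{equation}\label{musum}
\min_{v\leq m}\mu_v=\mu_m\to\infty,\qquad \sum_{v\leq m}\mu_v^{-1/3}\to0 .
\end{equation}
Since $m\ln m\sim\ln n$, for fixed $\varepsilon\in(0,1)$ one also has
\begin{equation}\label{mularge}
\min_{v\leq(1-\varepsilon)m}\mu_v\geq n^{\varepsilon-o(1)},\qquad 3^m=n^{o(1)} .
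\end{equation}

\begin{lemma}\label{moments}
Fix $s\geq1$ and let $0\leq y=y_n\leq m+1$. If $d-sy\to\infty$, every $d$-independent scheme satisfies $\EE(N_y)_s\sim\mu_y^s$. For independent balls, $\EE(N_y)_s=\mu_y^s(1+O(m^2/n))$ uniformly in $y$.
\end{lemma}

\begin{proof}
Choose $s$ distinct boxes in order, and assign to them disjoint sets of $y$ balls. There are $(n)_s(k)_{sy}/y!^s$ choices. The moment $\EE(N_y)_s$ is the sum, over these choices, of the probability that each chosen box contains exactly its assigned set.

The chosen balls go to their boxes with probability $n^{-sy}$. Given this, the other balls are $C$-independent, where $C=d-sy$. By the Bonferroni inequalities, the conditional probability that they all avoid the $s$ boxes lies between the inclusion--exclusion sums of orders $C-1$ and $C$. These sums are the same as for independent balls. The probability therefore differs from $(1-s/n)^{k-sy}$ by at most
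\[
\binom{k-sy}{C}\Bigl(\frac sn\Bigr)^C\leq\frac{(s\lambda)^C}{C!}\to0 ,
\]
and there is no error for independent balls. Finally,
\[
\frac{(n)_s(k)_{sy}}{y!^s\,n^{sy}}=\Bigl(\frac{n\lambda^y}{y!}\Bigr)^s\Bigl(1+O\Bigl(\frac{m^2}{n}\Bigr)\Bigr),\qquad
\Bigl(1-\frac sn\Bigr)^{k-sy}=e^{-s\lambda}\Bigl(1+O\Bigl(\frac mn\Bigr)\Bigr). \qedhere
\]
\end{proof}

Two simpler estimates will also be needed. If $d\geq m+2$, a union bound gives
\begin{equation}\label{upper}
\PP(Y_{(n)}\geq m+2)\leq n\binom{k}{m+2}n^{-m-2}\leq e^\lambda\mu_{m+2}\to0 .
\end{equation}
Next, let
\[
H_l=\sum_i\binom{Y_i}{l}=\sum_y\binom ylN_y,\qquad \beta_l=\frac{n\lambda^l}{l!},
\]
and note that
\begin{equation}\label{beta}
\binom yl\mu_y=\beta_l\,\pi_{y-l}\qquad(y\geq l).
\end{equation}
If $2l\leq d$, then $\EE H_l=n(k)_l/(l!\,n^l)\leq\beta_l$ and
\begin{equation}\label{pairs}
\sum_{i\neq i'}\EE\binom{Y_i}{l}\binom{Y_{i'}}{l}=\frac{(n)_2(k)_{2l}}{l!^2\,n^{2l}}\leq\beta_l^2 .
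\end{equation}

The \emph{profile} of an allocation is the vector $N=(N_y)_{y\geq0}$, and the index $y$ is called a \emph{level}. Let $\Omega$ be the set of profiles, that is, of nonnegative integer vectors with $\sum N_y=n$ and $\sum yN_y=k$. The \emph{maximum} of a profile is its highest nonzero level. Let $U$ be the law of the profile for independent balls. Call $N\in\Omega$ \emph{typical} if
\[
|N_v-\mu_v|\leq\mu_v^{2/3}\quad(v\leq m),\qquad N_y=0\quad(y\geq m+2).
\]
Nothing is required of $N_{m+1}$. For a finitely supported vector $V=(V_y)_{y\geq0}$, put
\[
\|V\|=\sum_{v\leq m}|V_v|\,\mu_v^{-1/3}.
\]

\begin{lemma}\label{typical}
Under $U$, the profile is typical with probability tending to one. Moreover, let $N$ be typical, and let $V$ be a finitely supported integer vector with $\sum V_y=\sum yV_y=0$, with $V_y\geq0$ for $y>m$, and with $\|V\|\leq1$. Then $N+V\in\Omega$ and, uniformly in $N$ and $V$,
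\begin{equation}\label{shift}
\frac{U(N+V)}{U(N)}=e^{O(\|V\|)}\prod_{y>m}\frac{\mu_y^{V_y}N_y!}{(N_y+V_y)!}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{moments}, $\EE(N_v-\mu_v)^2=O(\mu_v+\mu_v^2m^2/n)$ under $U$. Since $\mu_v\leq n$, Chebyshev's inequality shows that the condition at level $v\leq m$ fails with probability $O(\mu_v^{-1/3}+m^2n^{-1/3})$. The first claim follows from \eqref{musum} and \eqref{upper}.

For $v\leq m$ one has $|V_v|\leq\mu_v^{1/3}$, so $N+V\in\Omega$. Counting allocations gives
\[
U(N)=\frac{n!\,k!}{n^k}\prod_y\frac1{N_y!\,y!^{N_y}},
\]
which on $\Omega$ is proportional to $\prod_y\mu_y^{N_y}/N_y!$. A level $v\leq m$ therefore contributes $|V_v|$ factors to the ratio in \eqref{shift}. Each has the form $(\mu_v/i)^{\pm1}$ with $|i-\mu_v|\leq2\mu_v^{2/3}$, and so equals $\exp O(\mu_v^{-1/3})$.
\end{proof}

\section{Dependent allocations}

For a finitely supported real vector $V$, let $S_l(V)=\sum_yy^lV_y$, with $0^0=1$. On a profile, this is the power sum $\sum_iY_i^l$. Let $\mathcal P_d$ be the linear span of the constants and of the products $S_{l_1}\cdots S_{l_s}$ with $l_i\geq1$ and $l_1+\dots+l_s\leq d$. The next lemma is a standard symmetrization argument.

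\begin{lemma}\label{symmetrize}
Let $Q$ be a probability measure on $\Omega$ that gives every $\Phi\in\mathcal P_d$ the same expectation as $U$. Then $Q$ is the law of the profile of a $d$-independent allocation.
\end{lemma}

\begin{proof}
Sample $N$ from $Q$, take an allocation with this profile, and relabel balls and boxes by independent uniform permutations. Prescribe the boxes of $d$ given balls, and suppose $s$ distinct boxes occur, with multiplicities $l_1,\dots,l_s$. Given $N$, the prescription is met with probability
\[
\frac1{(n)_s(k)_d}\sum_{i_1,\dots,i_s\text{ distinct}}(Y_{i_1})_{l_1}\cdots(Y_{i_s})_{l_s}.
\]
This is a symmetric polynomial of degree at most $d$ in the box counts. Written in terms of power sums, it is an element of $\mathcal P_d$. Its expectation is thus the same as for $Q=U$. In that case the procedure gives a uniformly distributed allocation, so the expectation is $n^{-d}$.
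\end{proof}

Borrowing a term from design theory, call a finitely supported real vector $V$ a \emph{trade of order $j$} if $S_0(V)=\dots=S_j(V)=0$. Equivalently, $(x-1)^{j+1}$ divides $\sum_yV_yx^y$. The order will always be at least $1$. Hence a profile plus an integer trade is again a profile, provided its coordinates are nonnegative.

\begin{lemma}\label{degree}
Let $\Phi\in\mathcal P_d$ and $N\in\Omega$. If $d<(s+1)(j+1)$, then $V\mapsto\Phi(N+V)$ is a polynomial of degree at most $s$ on the space of trades of order $j$.
\end{lemma}

\begin{proof}
In a product $\prod_i(S_{l_i}(N)+S_{l_i}(V))$ with $\sum l_i\leq d$, only the factors with $l_i>j$ depend on $V$. There are at most $s$ of them, and each is affine in $V$.
\end{proof}

Once $j$ is chosen, define integer trades $T^y$ of order $j$, for $y>j$, by
\[
\sum_vT^y_vx^v=x^y-\sum_{l=0}^j\binom yl(x-1)^l .
\]
Thus $T^y$ adds one box at level $y$ and otherwise changes only levels $v\leq j$. A trade of order $j$ supported on $\{0,\dots,j\}$ is zero, so every trade $V$ of order $j$ satisfies
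\begin{equation}\label{basis}
V=\sum_{y>j}V_yT^y .
\end{equation}
For $v\leq j$,
\begin{equation}\label{size}
|T^y_v|\leq\sum_{l=v}^j\binom yl\binom lv\leq\binom yv2^{y-v}=\frac{\mu_v}{\mu_y}\,\frac{(2\lambda)^{y-v}}{(y-v)!}.
\end{equation}
In particular $\sum_{v\leq j}|T^y_v|\leq3^y$.

\subsection{Proof of Theorem \ref{cluster}}

For part (i), Lemma \ref{moments} gives $\EE N_m\sim\mu_m$ and $\EE(N_m)_2\sim\mu_m^2$. Since $\mu_m\to\infty$, Chebyshev's inequality gives $\PP(N_m=0)\to0$. Together with \eqref{upper}, this proves the claim.

For part (ii), a trade is needed that has order at least $m$ and nevertheless empties the top levels of a typical profile. The next lemma provides one, at the price of fractional coordinates and of small entries above level $m+1$.

\begin{lemma}\label{interpolate}
Fix integers $B,C\geq0$. There is an integer $A\geq2$, independent of $n$, with the following property. Given real numbers $z_y$ with $|z_y|\leq2\mu_y$ for $m-B<y\leq m+1$, there is a trade $Z$ of order $m+C$ such that
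\[
\begin{aligned}
|Z_y|&\leq\mu_y/4 &&(y\leq m-B),&\qquad Z_y&=z_y &&(m-B<y\leq m+1),\\
|Z_y|&\leq A\mu_y &&(y\geq m+2),& Z_y&=0 &&(y>m+A).
\end{aligned}
\]
\end{lemma}

\begin{proof}
For integers $s\geq C$, define $f_s:\mathbb Z\to\mathbb R$ by $f_s(u)=(-\lambda)^{s+u}/(s+u)!$ for $u\geq-s$, and $f_s(u)=0$ otherwise. Let $\mathcal F$ be the linear span of these functions; it does not depend on $n$. The binomial theorem gives
\[
\sum_{y\geq0}\mu_yf_s(m+1-y)\,x^y=\mu_{m+1+s}\,(x-1)^{m+1+s}.
\]
Hence $Z_y=\mu_yf(m+1-y)$ defines a trade of order $m+C$ for every $f\in\mathcal F$.

The restrictions to $u\geq0$ of the functions in $\mathcal F$ are dense in the space $c_0$ of null sequences. Otherwise, by the Hahn--Banach theorem, some nonzero $\xi\in\ell^1$ would satisfy $\sum_{u\geq0}\xi_uf_s(u)=0$ for all $s\geq C$. Let $u_0$ be the first index with $\xi_{u_0}\neq0$. Dividing by $f_s(u_0)$ gives, for large $s$,
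\[
|\xi_{u_0}|\leq\sum_{u>u_0}|\xi_u|\Bigl(\frac\lambda s\Bigr)^{u-u_0}\leq\frac\lambda s\sum_u|\xi_u| ,
\]
a contradiction as $s\to\infty$.

Choose $g_0,\dots,g_B\in\mathcal F$ whose restrictions approximate the first $B+1$ unit vectors of $c_0$. The matrix $(g_w(u))_{0\leq w,u\leq B}$ can be made as close to the identity as desired. After multiplying by its inverse, one may therefore assume that
\[
g_w(u)=\mathbf 1_{\{u=w\}}\quad(0\leq u\leq B),\qquad |g_w(u)|\leq\frac1{8(B+1)}\quad(u>B).
\]
Now take $f=\sum_{w=0}^B(z_{m+1-w}/\mu_{m+1-w})\,g_w$. The two conditions for $y\leq m+1$ are immediate. The other two hold for some $A$, because the $g_w$ do not depend on $n$ and vanish at all but finitely many negative integers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cluster}(ii)]
Fix an integer $C\geq0$ with $d\leq2m+C$. It suffices to treat one fixed $K\geq1$. Indeed, the resulting schemes can be defined by independent balls for small $n$, and then mixed with weights $2^{-K}$.

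Put $B=K+9$, let $A$ be given by Lemma \ref{interpolate}, and take $j=\lfloor3m/4\rfloor$. Let $G$ be the set of typical profiles with $N_{m+1}\leq2\mu_{m+1}$. By Lemmas \ref{moments} and \ref{typical} and Markov's inequality, $U(G)\geq\frac12-o(1)$. For $N\in G$, let $Z=Z(N)$ be the trade of Lemma \ref{interpolate} with
\[
z_y=0\quad(m-B<y\leq m-K),\qquad z_y=-N_y\quad(m-K<y\leq m+1).
\]
All estimates below are uniform in $N\in G$.

\smallskip
\emph{Step 1: decomposition into integer trades.} Let
\[
D=D(N)=\sum_{j<y\leq m+1}\lfloor Z_y\rfloor\,T^y .
\]
Put $I_1=\{j+1,\dots,m-B\}$, $I_2=\{m+2,\dots,m+A\}$ and $I=I_1\cup I_2$. Define
\[
\begin{array}{lllll}
V^y=m^2T^y,& c_y=(Z_y-\lfloor Z_y\rfloor)/m^2,& b_y=m^{-2},& a_y=m^{-2}&\quad(y\in I_1),\\[2pt]
V^y=T^y,& c_y=Z_y,& b_y=A\mu_y,& a_y=A&\quad(y\in I_2).
\end{array}
\]
Of these four quantities, only $c_y$ depends on $N$. Since the $z_y$ are integers, \eqref{basis} gives
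\begin{equation}\label{decomposition}
Z=D+\sum_{y\in I}c_yV^y,\qquad |c_y|\leq b_y .
\end{equation}
Moreover,
\[
b:=\sum_{y\in I}b_y\leq\frac1m+A^2\mu_{m+2}\to0,\qquad a:=\sum_{y\in I}a_y\leq1+A^2 .
\]

For $y\in I_1$ one has $\mu_y\geq\mu_{m-10}\geq m^9$. Hence, by \eqref{mularge} and \eqref{size},
\[
\max_{y\in I}\|V^y\|\leq m^2\,3^{m+A}\,n^{-1/12+o(1)}+\frac1m\to0 .
\]
By Lemma \ref{typical}, $N+V^y$ and $N+V^y+V^{y'}$ are profiles for all $y,y'\in I$. For $V^y$, the product in \eqref{shift} equals $b_y/a_y$. For $V^y+V^{y'}$ it equals $b_yb_{y'}/(a_ya_{y'})$, with an extra factor $\frac12$ when $y=y'\in I_2$. Consequently
\begin{equation}\label{dominate}
b_yU(N)\leq2a_yU(N+V^y),\qquad b_yb_{y'}U(N)\leq3a_ya_{y'}U(N+V^y+V^{y'}).
\end{equation}

The vectors $N\pm D$ and $N\pm D+V^y$ are also profiles, as can be checked on three ranges of levels.
\begin{itemize}
\item For $v\leq m-B$ one has $|V^y_v|\leq\mu_v^{1/3}$, and \eqref{decomposition} gives $|D_v|\leq\mu_v/4+b\mu_v^{1/3}$. The sum of these bounds is smaller than $N_v$.
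\item For $m-B<v\leq m+1$ one has $V^y_v=0$ and $D_v=z_v\in\{0,-N_v\}$.
\item For $v\geq m+2$ one has $V^y_v\geq0$ and $D_v=0$.
\end{itemize}
This also shows that the maximum of $N+D$ is exactly $m-K$.

\smallskip
\emph{Step 2: a signed measure that annihilates $\mathcal P_d$.} Let $\Phi\in\mathcal P_d$. Since $d<3(j+1)$, Lemma \ref{degree} shows that, on trades of order $j$,
\[
\Phi(N+V)=\Phi(N)+\ell(V)+\tfrac12\Gamma(V,V),
\]
with $\ell$ linear and $\Gamma$ symmetric and bilinear. Writing $\delta$ for a point mass, the signed measure
\[
\Delta(V,W)=\delta_{N+V+W}-\delta_{N+V}-\delta_{N+W}+\delta_N
\]
therefore integrates $\Phi$ to $\Gamma(V,W)$. On the other hand, $Z$ has order $m+C$ and $d<2(m+C+1)$. By the same lemma, $t\mapsto\Phi(N+tZ)$ is affine, so $\Gamma(Z,Z)=0$.

Choose $\epsilon_y\in\{-1,1\}$ with $c_y=\epsilon_y|c_y|$, and set
\[
\sigma_N=\delta_{N+D}+\delta_{N-D}-2\delta_N+2\sum_{y\in I}|c_y|\,\Delta(\epsilon_yD,V^y)+\sum_{y,y'\in I}c_yc_{y'}\,\Delta(V^y,V^{y'}).
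\]
By Step 1, $\sigma_N$ is supported on $\Omega$. By \eqref{decomposition}, it integrates $\Phi$ to
\[
\Gamma(D,D)+2\sum_yc_y\Gamma(D,V^y)+\sum_{y,y'}c_yc_{y'}\Gamma(V^y,V^{y'})=\Gamma(Z,Z)=0 .
\]
In particular, its total mass is zero.

\smallskip
\emph{Step 3: positivity.} The signs $\epsilon_y$ ensure that the terms $\delta_{N\pm D+V^y}$ have nonnegative coefficients. The negative terms at $N\pm D$ have total weight at most $2b$, and are absorbed by the first two terms of $\sigma_N$. Thus, once $b\leq\frac14$,
\[
\sigma_N\geq\tfrac12\delta_{N+D}-2\delta_N-3\sum_yb_y\,\delta_{N+V^y}-\sum_{y,y'}b_yb_{y'}\,\delta_{N+V^y+V^{y'}} .
\]
Multiply by $U(N)$, use \eqref{dominate}, and sum over $N\in G$. The $V^y$ do not depend on $N$, so the maps $N\mapsto N+V^y$ and $N\mapsto N+V^y+V^{y'}$ are injective. It follows that, as measures on $\Omega$,
\[
\Sigma:=\sum_{N\in G}U(N)\,\sigma_N\geq\frac12\sum_{N\in G}U(N)\,\delta_{N+D(N)}-(2+6a+3a^2)\,U .
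\]
Let $\eta=1/(3(2+A^2)^2)$, so that $\eta(2+6a+3a^2)\leq1$. Then $Q=U+\eta\Sigma$ is a probability measure that agrees with $U$ on $\mathcal P_d$. By Lemma \ref{symmetrize} it comes from a $d$-independent allocation, for which
\[
\PP(Y_{(n)}=m-K)\geq\frac\eta2\,U(G)\geq\frac\eta4-o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{below}}

In parts (i)--(iii), let $j=\lfloor d/2\rfloor$, so that $m-j\to\infty$.

\begin{proof}[Proof of (i)]
Since $H_j>0$ implies $Y_{(n)}\geq j$, it is enough to show that
\begin{equation}\label{lln}
H_j/\beta_j\to1\quad\text{in probability.}
\end{equation}
Passing to subsequences, assume that $d$ is constant or tends to infinity. If $d$ is constant, the moments of each $Y_i$ up to order $2j$ are binomial, hence bounded. Then \eqref{pairs} gives $\EE H_j^2\leq\beta_j^2+O(n)$, while $\EE H_j\sim\beta_j$ is of order $n$. Chebyshev's inequality gives \eqref{lln}.

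If $d\to\infty$, fix $C$ and truncate, setting $H'=\sum_{y=j}^{j+C}\binom yjN_y$. By Lemma \ref{moments} and \eqref{beta},
\[
\EE H'/\beta_j\to F_C:=\pi_0+\dots+\pi_C .
\]
By \eqref{pairs}, the same two facts, and \eqref{musum},
\[
\frac{\EE H'^2}{\beta_j^2}\leq1+\frac1{\beta_j^2}\sum_{y=j}^{j+C}\binom yj^2\EE N_y=1+(1+o(1))\sum_{y=j}^{j+C}\frac{\pi_{y-j}^2}{\mu_y}\to1 .
\]
Hence $\limsup\EE(H'/\beta_j-1)^2\leq2(1-F_C)$. Also $H_j\geq H'$ and $\limsup\EE(H_j-H')/\beta_j\leq1-F_C$. Letting $C\to\infty$ proves \eqref{lln}.
\end{proof}

Both constructions use the following observation. Since $d<2(j+1)$, every $\Phi\in\mathcal P_d$ is affine along trades of order $j$. Sample $N$ from $U$, and add a random trade of order $j$ with conditional mean zero, in such a way that the result is a profile. The expectation of $\Phi$ is unchanged, so Lemma \ref{symmetrize} gives a $d$-independent allocation.

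Below, $\rho(\omega)=\sum_{u>\omega}(2\lambda)^u/u!$. Note that $\omega^2\rho(\omega)\to0$ as $\omega\to\infty$.

\begin{proof}[Proof of (ii)]
Let $\omega=M-j$, and let $G$ be the set of typical profiles with $N_{m+1}\leq\omega\mu_{m+1}$. Then $U(G)\to1$ by Markov's inequality, and every $N\in G$ satisfies $N_y\leq\omega\mu_y$ for all $y$. For such $N$, put $D=-\sum_{y>M}N_yT^y$. By \eqref{size},
\[
|D_v|\leq\omega\rho(\omega)\mu_v\qquad(v\leq j).
\]
Moreover, $D_y=0$ for $j<y\leq M$ and $D_y=-N_y$ for $y>M$. Thus $N+D$ and $N-\omega D$ are both profiles, and the first has maximum $M$.

Replace $N$ by $N+D$ with probability $\omega/(\omega+1)$, and by $N-\omega D$ otherwise. Leave the profiles outside $G$ unchanged. The change has conditional mean zero, and the maximum equals $M$ with probability at least $U(G)\,\omega/(\omega+1)\to1$.
\end{proof}

\begin{proof}[Proof of (iii)]
On the event $Y_{(n)}=j$ one has $N_j=H_j$. By Lemma \ref{moments}, $\EE N_j\sim\mu_j=e^{-\lambda}\beta_j$. Markov's inequality and \eqref{lln} then give $\limsup\PP(Y_{(n)}=j)\leq e^{-\lambda}$ for every scheme.

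For the other direction, let $\omega=m-j$ and define $G$ as in the proof of (ii). For $N\in G$, put $D=-\sum_{y>j}N_yT^y$. By the definition of $T^y$,
\[
\sum_v(N+D)_v\,x^v=\sum_{l=0}^jH_l\,(x-1)^l .
\]
By \eqref{beta}, uniformly in $l\leq j$ and $N\in G$,
\[
\frac{H_l}{\beta_l}=\sum_{y=l}^{m+1}\pi_{y-l}\frac{N_y}{\mu_y}=1+O\bigl(\mu_m^{-1/3}+\omega\rho(\omega)\bigr)=1+o(1).
\]
Since $\binom lv\beta_l=e^\lambda\mu_v\lambda^{l-v}/(l-v)!$, it follows that
\[
(N+D)_v=\mu_v\bigl(e^\lambda\tau_{j-v}(\lambda)+o(1)\bigr)\qquad\text{uniformly in }v\leq j .
\]
For $\lambda<1$, every $\tau_s(\lambda)$ lies in $[1-\lambda,1]$. Hence $N+D$ is a profile with maximum $j$.

Fix $t>0$ with $t/(1+t)<e^{-\lambda}$. For $v\leq j$,
\[
(N-tD)_v=(1+t)N_v-t(N+D)_v\geq\mu_v\bigl(1+t-te^\lambda-o(1)\bigr),
\]
and $1+t-te^\lambda>0$. To make the coordinates integers, take $\zeta$ uniform on $[0,1)$ and set
\[
N'=N+\sum_{y>j}\lfloor tN_y+\zeta\rfloor\,T^y ,
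\]
which has mean $N-tD$. The rounding error in the coefficient of $T^y$ is at most $1\leq\mu_y/\mu_m$ for $y\leq m$, and at most $N_y\leq\omega\mu_y$ for $y>m$. By \eqref{size}, rounding changes each level $v\leq j$ by at most
\[
\mu_v\bigl(e^{2\lambda}/\mu_m+\omega\rho(\omega)\bigr)=o(\mu_v).
\]
So $N'$ is a profile.

Replace $N\in G$ by $N+D$ with probability $t/(1+t)$, and by $N'$ otherwise. The change has conditional mean zero, and $\PP(Y_{(n)}=j)\geq t/(1+t)-o(1)$. The claim follows, since $t/(1+t)$ can be arbitrarily close to $e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of the last statement]
Fix an integer $C\geq0$ with $d\geq2(m-C)$. Lemma \ref{moments} gives $\EE N_{m+1}\to\theta$. By \eqref{pairs} and \eqref{beta} with $l=m-C$,
\[
\EE(N_{m+1})_2\leq\beta_l^2\binom{m+1}{l}^{-2}=\Bigl(\frac{\theta_n}{\pi_{C+1}}\Bigr)^2=O(1).
\]
By the Cauchy--Schwarz inequality, $\PP(N_{m+1}\geq1)$ is bounded away from $0$. By Markov's inequality, it is at most $\theta+o(1)$. By \eqref{upper}, it differs from $\PP(Y_{(n)}=m+1)$ by $o(1)$.
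\end{proof}

\subsection{Proof of Theorems \ref{ties} and \ref{full}}

When $\theta_n\to\theta<\infty$, let $\Pi$ denote the Poisson law with mean $\theta$. Under $U$, the law of $N_{m+1}$ converges to $\Pi$, by Lemma \ref{moments} and the method of moments.

\begin{proof}[Proof of Theorem \ref{ties}]
By Lemma \ref{moments}, $\EE(N_{m+1})_s\to\theta^s$ for $s\leq r$. Every limit law therefore satisfies \eqref{momentset}, by uniform integrability for $s<r$ and by Fatou's lemma for $s=r$. By Theorem \ref{cluster}(i),
\begin{equation}\label{zero}
\PP(Y_{(n)}=m)=\PP(N_{m+1}=0)+o(1).
\end{equation}

For the converse, first consider laws $\Pi+q$ where $q$ is finitely supported and
\begin{equation}\label{admissible}
\sum_t(t)_s\,q(t)=0\quad(0\leq s\leq r),\qquad \Pi(t)+q(t)>0\quad(t\geq0).
\end{equation}
Since $\limsup d/m<r+1$, one can fix $\varepsilon\in(0,1)$ such that $j=\lfloor(1-\varepsilon)m\rfloor$ satisfies $d<(r+1)(j+1)$. Let $T=T^{m+1}$. By \eqref{mularge} and \eqref{size}, $\|T\|\to0$.

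Let $G$ be the set of typical profiles with $N_{m+1}=0$, so that $U(G)\to e^{-\theta}$. For fixed $t\geq0$, Lemma \ref{typical} shows that $N+tT$ is a profile and that
\[
U(N+tT)=e^\theta U(N)\bigl(\Pi(t)+o(1)\bigr),
\]
uniformly in $N\in G$. Distinct pairs $(N,t)$ give distinct profiles, since $t$ is the coordinate at level $m+1$. It follows from \eqref{admissible} that
\[
Q=U+e^\theta\sum_{N\in G}U(N)\sum_tq(t)\,\delta_{N+tT}
\]
is a probability measure for large $n$. For $\Phi\in\mathcal P_d$, the polynomial $t\mapsto\Phi(N+tT)$ has degree at most $r$ by Lemma \ref{degree}, so it is annihilated by $q$. Hence $Q$ comes from a $d$-independent allocation, and $Q(N_{m+1}=t)\to\Pi(t)+q(t)$.

Now let $\nu$ satisfy \eqref{momentset}, and put $\kappa=\theta^r-\sum_t(t)_r\nu(t)\geq0$. For $\alpha\in(0,1)$ and an integer $R>r$, define
\[
q_R=(1-\alpha)\Bigl((\nu-\Pi)\mathbf 1_{[0,R]}+\frac\kappa{(R)_r}\mathbf 1_{\{R\}}\Bigr).
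\]
Then $\Pi+q_R\geq\alpha\Pi$, and the factorial moments of $q_R$ of orders $0,\dots,r$ tend to zero as $R\to\infty$. Let $q_R'$ be the sequence supported on $\{0,\dots,r\}$ with the same moments of these orders. It solves a fixed invertible triangular system, so $q_R'\to0$.

For large $R$, the sequence $q=q_R-q_R'$ thus satisfies \eqref{admissible}, and $\Pi+q$ tends to $\alpha\Pi+(1-\alpha)\nu$ in total variation. The set of attainable limit laws is closed, by a diagonal argument. Letting $\alpha\to0$ shows that it contains $\nu$.

Finally, let $\theta\leq1$. By the Bonferroni inequalities for $N_{m+1}$, all limit points of \eqref{zero} lie between $\tau_{r-1}(\theta)$ and $\tau_r(\theta)$. For $s\in\{r-1,r\}$, the numbers
\[
\nu_s(t)=\frac{\theta^t}{t!}\,\tau_{s-t}(\theta),\qquad0\leq t\leq s,
\]
are nonnegative and have generating function $\sum_{i\leq s}\theta^i(x-1)^i/i!$. So $\nu_s$ is a probability distribution satisfying \eqref{momentset}, with $\nu_s(0)=\tau_s(\theta)$. Mixtures of $\nu_{r-1}$ and $\nu_r$ give the whole interval.
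\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
Suppose $d/m\to\infty$. Passing to subsequences, assume $\theta_n\to\theta\in[0,\infty]$. Lemma \ref{moments} gives $\EE(N_{m+1})_s\sim\theta_n^s$ for every fixed $s$. Hence $\PP(N_{m+1}=0)\to e^{-\theta}$, by the method of moments if $\theta<\infty$ and by Chebyshev's inequality if $\theta=\infty$. Now \eqref{law} follows from Theorem \ref{cluster}(i).

Suppose instead that $\theta_n\to\theta\in(0,\infty)$ and $d\leq rm$ for a fixed integer $r\geq2$. For small $\alpha>0$,
\[
\nu(t)=\Pi(t)+\alpha(-1)^t\binom{r+1}{t}
\]
is a probability distribution satisfying \eqref{momentset}. Theorem \ref{ties} gives a $\lfloor(r+\frac12)m\rfloor$-independent scheme with $\PP(Y_{(n)}=m)\to e^{-\theta}+\alpha$. This scheme is also $d$-independent.
\end{proof}

\section{Examples and applications}

\subsection{The cost of each additional moment}
Take a subsequence with $\theta_n\to1$, so that independent balls give $\PP(Y_{(n)}=m)\to1/e$. If $d/m\to c$, Theorems \ref{ties} and \ref{full} give the following exact ranges, for every $\lambda$.
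\begin{center}
\medskip
\begin{tabular}{|l|l|}\hline
Independence & Possible limits of $\PP(Y_{(n)}=m)$\\ \hline
$2<c<3$ & $[0,\,1/2]$\\ \hline
$3<c<4$ & $[1/3,\,1/2]$\\ \hline
$4<c<5$ & $[1/3,\,3/8]$\\ \hline
$5<c<6$ & $[11/30,\,3/8]$\\ \hline
$c=\infty$ & $\{1/e\}$\\ \hline
\end{tabular}
\medskip
\end{center}
The transition at $d=2m$ has been located within a bounded window. The later ones, at $d=3m,4m,\dots$, are located here only within $o(m)$.

\subsection{Hashing}
Regard the balls as keys and the boxes as buckets. Theorem \ref{below} then says that, as soon as $2m-d\to\infty$, a $d$-independent hash function on these keys can be better balanced than a fully random one. For instance, if $d\sim m$, its largest bucket can be asymptotically half as large. This is an existence statement, and no claim is made about seed length or evaluation time.

Trades also produce large buckets. Let $2\leq d\leq m$, take $j=d$, and let $L>d$ be an integer with
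\[
(L)_d\leq\tfrac12e^{-3\lambda}\,n\lambda^d .
\]
Since $(L)_l\leq(L)_d/(d-l)!$ for $l\leq d$, the first inequality in \eqref{size} gives, for $v\leq d$,
\[
|T^L_v|\leq\frac{(L)_d}{v!}\,\frac{2^{d-v}}{(d-v)!}=\mu_v\,\frac{e^\lambda(L)_d}{n\lambda^d}\,\frac{(2\lambda)^{d-v}}{(d-v)!}\leq\frac{\mu_v}2 .
\]
So $T^L$ can be added to every typical profile, and by Lemma \ref{degree} this changes no element of $\mathcal P_d$. The result is a $d$-independent scheme with $\PP(Y_{(n)}\geq L)\to1$.

Conversely, Markov's inequality for $H_d$ gives $\PP(Y_{(n)}\geq L)\leq n\lambda^d/(L)_d$ for every scheme and every $L\geq d$. The condition on $(L)_d$ is therefore sharp up to a constant factor. This gives a high-probability counterpart of the constant-probability example in \cite{KS}.

\end{document}
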